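# HOW MUCH MULTIVALUEDNESS PREVENTS ACCELERATION: A SHARP BOUND FOR COMMON SOLUTIONS OF MINIMIZATION AND FIXED POINT PROBLEMS, WITH AN APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradient evaluations are needed to approximate a minimizer of a convex function $f$ on a cone which is also a fixed point of a convex-valued nonexpansive mapping $T$. The Hilbert space is infinite dimensional, $\nabla f$ is $L$-Lipschitz, the common solutions satisfy $Tp=\{p\}$, one of them has norm at most $R$, and the values of $T$ have diameter at most $D$. We consider deterministic algorithms which may compute the point of $Tx$ nearest to $x$ any prescribed number of times. For objective error $\varepsilon\le LR^2$ and fixed point residual $\delta\le R$, the optimal worst-case number of gradient evaluations is of order
$$\kappa\min\Big\{\kappa,\ \frac R\delta,\ 1+\frac{DR}{\delta^2}\Big\},\qquad \kappa=\sqrt{LR^2/\varepsilon}.$$
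Thus the critical diameter for Nesterov acceleration is $\delta^2/R$. If nearest points are replaced by Nadler's selection, then $O(\kappa)$ evaluations suffice for every $D$. As an application, we show that Sow's modified Mann algorithm, with suitable parameters, has an objective error of optimal order among deterministic nearest-point algorithms reaching the same residual.

**Keywords.** Multivalued nonexpansive mappings; Convex minimization; Modified Mann algorithm; Oracle complexity; Selection rules.

## 1. Introduction

Let $H$ be an infinite dimensional real Hilbert space and let $K\subset H$ be a nonempty closed convex cone. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $CB(K)$ for the family of nonempty closed bounded subsets of $K$, and $d_H$ for the Hausdorff metric. The fixed point set of $T:K\to CB(K)$ is $F(T)=\{x:x\in Tx\}$. The mapping $T$ is *nonexpansive* if
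$$d_H(Tx,Ty)\le\|x-y\|,\qquad x,y\in K,$$
and *quasi-nonexpansive* if this holds whenever $y\in F(T)$.

Let $f$ be convex on $K$ and Fréchet differentiable on an open set containing $K$, with $\nabla f$ being $L$-Lipschitz on $K$. Put $f^*=\inf_Kf$. We are concerned with the set of common solutions
$$G=\{p\in F(T):f(p)=f^*\}.$$
A point $x\in K$ is called an *$(\varepsilon,\delta)$-solution* if
$$f(x)-f^*\le\varepsilon,\qquad d(x,Tx)\le\delta.$$

Sow approximated a point of $G$ by combining a projected gradient step with a modified Mann step.

**Theorem 1.1** (Sow [14, Theorem 4.5]). *Let $T:K\to CB(K)$ be quasi-nonexpansive, with $I-T$ demiclosed at zero. Suppose that $G\ne\emptyset$ and $Tp=\{p\}$ for $p\in G$. Starting from $x_0\in K$, let*
$$\begin{cases}z_n=P_K(x_n-\theta_n\nabla f(x_n)),\\ y_n=\beta_nz_n+(1-\beta_n)v_n,\quad v_n\in Tz_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n.\end{cases}\tag{1.1}$$
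*Assume that the parameters lie in $(0,1)$, that $\alpha_n\to0$, $\lambda_n\to1$, $\sum(1-\lambda_n)\alpha_n=\infty$ and $\liminf\beta_n(1-\beta_n)>0$, and that $\theta_n$ stays in a compact subset of $(0,\min\{1,2/L\})$. Then $\{x_n\}$ and $\{z_n\}$ converge in norm to a point of $G$.*

The gradient step in (1.1) is not accelerated. For minimization alone, with a solution at distance at most $R$, plain gradient steps reach error $\varepsilon$ after $O(\kappa^2)$ evaluations, where $\kappa=\sqrt{LR^2/\varepsilon}$. The optimal order is $\kappa$; see [10, 11]. The sliding methods of Lan [6] and of Lan and Ouyang [7] preserve the accelerated gradient count in the presence of a second convex function or a single-valued monotone Lipschitz operator, by evaluating the second object more often.

There are also quantitative results on the fixed point side. Park and Ryu [12] found the exact complexity for one single-valued nonexpansive mapping. Iiduka [5] analyzed methods for convex minimization under quasi-nonexpansive constraints. Vlatakis-Gkaragkounis and Xiong [16] recently proved that finding fixed points of multivalued contractions, represented by projections onto their values, is CLS-complete. These works do not determine the gradient complexity of the problem above.

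Theorem 1.1 is indifferent both to the size of the sets $Tz_n$ and to the choice of $v_n$. This suggests the following question.

**Question.** If $T$ is nonexpansive with convex values, can (1.1) be replaced by an algorithm using only $O(\kappa)$ gradients? Does the answer depend on how far $T$ is from being single-valued, or on how $v_n$ is selected?

We show that it depends on both. Assume that the points of $G$ satisfy $Tp=\{p\}$, that one of them has norm at most $R$, and that $\operatorname{diam}Tx\le D$ for all $x$. For deterministic algorithms using the nearest point $P_{Tx}x$, Theorem 3.2 gives the worst-case gradient complexity up to absolute constants, for all $\varepsilon\le LR^2$, $\delta\le R$ and $0\le D\le\infty$. Acceleration begins to fail when $D$ exceeds a constant multiple of $\delta^2/R$, although the values of $T$ may then be far smaller than the tolerance $\delta$. The lower bound allows any prescribed number of evaluations of $T$. It holds with $K$ a half-space, $f$ a convex quadratic, and $T$ compact-valued with a single fixed point.

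In contrast, Theorem 3.4 shows that $O(\kappa)$ gradients suffice for every $D$ if each selected point is the projection of the preceding one onto the new value of $T$. This selection goes back to Nadler [9], and a version of it was used for Mann-type iterations by Song and Wang [13]. To our knowledge, both the dependence on $D$ and the separation between the two selection rules are new.

## 2. Preliminaries

For $L,R>0$ and $D\in[0,\infty]$, let $\mathcal P(L,R,D)$ be the class of triples $(K,f,T)$ such that $K$ and $f$ are as in Section 1 and:

- $T:K\to CB(K)$ is nonexpansive, and its values are convex and have diameter at most $D$;
- $Tp=\{p\}$ for every $p\in G$, and $G$ contains a point of norm at most $R$.

In the upper bounds, $p$ denotes a point of $G$ with $\|p\|\le R$. Since $Tp=\{p\}$,
$$\|v-p\|\le\|x-p\|,\qquad x\in K,\ v\in Tx.\tag{2.1}$$

A *first-order call* at $x\in K$ returns $f(x)$ and $\nabla f(x)$. A *nearest-point call* at $x\in K$ returns $P_{Tx}x$. A *nearest-point algorithm with budgets $(N,M)$* is a deterministic rule which knows $K,L,R,D,\varepsilon,\delta$, makes at most $N$ first-order calls and $M$ nearest-point calls in any order, and outputs a point of $K$. Its queries and output may depend arbitrarily on the preceding answers.

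Let $N^*$ be the least positive integer $N$ for which there are a finite $M$ and a nearest-point algorithm with budgets $(N,M)$ that outputs an $(\varepsilon,\delta)$-solution for every triple in $\mathcal P(L,R,D)$.

We use three standard facts. First,
$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2,\qquad x,y\in K.\tag{2.2}$$
Second, if $u$ minimizes an $m$-strongly convex function $\varphi$ on a convex set $C$, then
$$\varphi(u)+\tfrac m2\|x-u\|^2\le\varphi(x),\qquad x\in C.\tag{2.3}$$
Third, if $\bar x=\sum c_ju_j$ is a convex combination, then
$$\sum c_j\|u_j-v\|^2=\|\bar x-v\|^2+\sum c_j\|u_j-\bar x\|^2,\qquad v\in H.\tag{2.4}$$

**Lemma 2.1** (Minty [8]). *If $b$ is a continuous monotone self-mapping of a Euclidean space and $k\ge0$, then $I+kb$ is bijective and has a nonexpansive inverse.*

The next lemma is the basic estimate for the accelerated method of Auslender and Teboulle [1]. Put $a_k=k/(2L)$ and $A_k=k(k+1)/(4L)$. Given $\bar x_0,u_0,u_1,\ldots\in K$, define
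$$y_k=\frac{A_{k-1}\bar x_{k-1}+a_ku_{k-1}}{A_k},\qquad \bar x_k=\frac{A_{k-1}\bar x_{k-1}+a_ku_k}{A_k},\tag{2.5}$$
$$\varphi_k(u)=a_k\big[f(y_k)+\langle\nabla f(y_k),u-y_k\rangle\big]+\tfrac12\|u-u_{k-1}\|^2,$$
$$\Phi_k=A_k\big(f(\bar x_k)-f^*\big)+\tfrac12\|u_k-p\|^2.$$

**Lemma 2.2.** *For every choice of $u_k\in K$,*
$$\Phi_k\le\Phi_{k-1}+\varphi_k(u_k)-\varphi_k(p)+\tfrac12\|u_k-p\|^2.$$
*In particular, $\varphi_k(p)-\min_K\varphi_k\le\Phi_{k-1}$.*

*Proof.* We have $\bar x_k-y_k=(a_k/A_k)(u_k-u_{k-1})$ and $La_k^2\le A_k$. Hence (2.2) gives
$$A_kf(\bar x_k)\le A_{k-1}f(\bar x_{k-1})+\varphi_k(u_k),\qquad \varphi_k(p)\le a_kf^*+\tfrac12\|u_{k-1}-p\|^2.$$
These inequalities imply the first assertion. The second follows because $f(\bar x_k)\ge f^*$ and $u_k$ is arbitrary. □

The second inequality below is a multivalued form of an estimate of Zarantonello [17].

**Lemma 2.3.** *Let $T:K\to CB(K)$ be nonexpansive with values of diameter at most $D$. Let $\bar x=\sum c_ju_j$ be a convex combination of points with $d(u_j,Tu_j)\le\tau$, and put $\nu=(\sum c_j\|u_j-\bar x\|^2)^{1/2}$. Then*
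$$d(\bar x,T\bar x)\le\tau+2\nu.$$
*If $D<\infty$, then also*
$$d(\bar x,T\bar x)^2\le2(D+\tau)\nu+(D+\tau)^2.$$

*Proof.* The first inequality holds because $x\mapsto d(x,Tx)$ is $2$-Lipschitz. For $v\in T\bar x$, we have
$$\|v-u_j\|\le d(v,Tu_j)+D+\tau\le\|\bar x-u_j\|+D+\tau.$$
Square this inequality, average with the weights $c_j$, and apply (2.4). □

## 3. Main Results

We begin with the example on which the lower bound rests. It is a nonexpansive mapping whose nearest-point selection is prescribed on a hyperplane. Its values have diameter $O(\mu^2)$, while its residual can be of order $\mu$.

**Theorem 3.1.** *Let $E$ be a Euclidean space, $e\in E$ a unit vector, and $B,J:E\to E$ linear operators such that $\|B\|\le2$ and*
$$\|Jz\|\le\|Bz\|,\qquad 2\langle Jz,z\rangle\ge\langle e,z\rangle^2-\|Bz\|^2,\qquad z\in E.\tag{3.1}$$
*Let $0<\mu\le10^{-4}$ and $\Pi=E\times[0,\infty)$. For $X=(z,t)\in\Pi$, put*
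$$s=\langle e,z\rangle,\qquad Qz=(4Bz,s),\qquad g=2\min\{s,1\}-\|Qz\|,\qquad u=(g-t/\mu)_+.$$
*Then there is a nonexpansive mapping $T_0:\Pi\to CB(\Pi)$ with compact convex values such that:*

*(i) $T_0(0)=\{0\}$;*

*(ii) $\operatorname{diam}T_0X\le10^5\mu^2$ for all $X\in\Pi$;*

*(iii) whenever $s=1$, the point of $T_0X$ nearest to $X$ is*
$$Y(X)=(z-64\mu^2u\,Jz,\ t+\mu u).$$

*Proof.* The definitions give
$$\|Q\|\le9,\qquad \|Jz\|\le\tfrac14\|Qz\|,\qquad g\le\min\{1,\,2-\|Qz\|\},\qquad 0\le u\le1.$$
In particular, $u>0$ implies $\|Qz\|<2$. A subscript $*$ will denote the last coordinate of a vector in $E\times\mathbb R$.

Fix $X_0=(z_0,t_0)\in\Pi$ with $\langle e,z_0\rangle=1$. Put
$$u_0=u(X_0),\qquad \ell=Qz_0/\|Qz_0\|,\qquad \gamma=2\ell_*-1.$$
Then $|\gamma|\le1$, and $\ell_*>1/2$ if $u_0>0$. With $\eta=10^5\mu^2\le10^{-3}$, define the following functions of $X\in\Pi$:
$$\beta=Qz-\|Qz\|\ell,\qquad \pi=(s-1)_+,$$
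$$r=\eta\big(\|\beta\|+|u-u_0s|\big),\qquad U=(g+r-t/\mu)_+,$$
$$b=200\,Q^*\beta+200\,\pi e+\gamma(U-u_0s)Q^*\ell+64u_0Jz.$$
Finally, let
$$SX=(z-\mu^2b,\ t+\mu U).$$
Then $S$ maps $\Pi$ into itself. Direct substitution shows that $SX_0=Y(X_0)$, and that $b(0,t)=0$ and $U(0,t)=0$ for $t\ge0$. We divide the rest of the proof into four steps.

**Step 1.** We show that $S$ is nonexpansive. Let $\Delta$ denote the difference of the values at two points of $\Pi$, and put
$$\Xi=\|Q\Delta z\|,\qquad \Omega=\big(\|\Delta\beta\|^2+(\Delta\pi)^2+(\Delta U)^2+u_0\Xi^2\big)^{1/2}.$$
We have
$$Q\Delta z=\Delta\beta+(\Delta\|Qz\|)\ell.\tag{3.2}$$
Hence $\|Q\Delta z-\Delta\beta\|\le\Xi$, which means that $\langle\Delta\beta,Q\Delta z\rangle\ge\frac12\|\Delta\beta\|^2$. Also $\Delta\pi\,\Delta s\ge(\Delta\pi)^2$.

If $u_0>0$, then (3.2) and $\ell_*>1/2$ give
$$|\Delta s|\ge\tfrac12\big(\Xi-\|\Delta\beta\|\big)-\|\Delta\beta\|.$$
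Therefore $\Xi^2\le8(\Delta s)^2+18\|\Delta\beta\|^2$. Since $\|B\Delta z\|\le\Xi/4$, it follows from (3.1) that
$$64u_0\langle J\Delta z,\Delta z\rangle\ge2u_0\Xi^2-72\|\Delta\beta\|^2.$$
This inequality is trivial if $u_0=0$. Using also $|\gamma\,\Delta s\,\langle\ell,Q\Delta z\rangle|\le\Xi^2$, we obtain
$$\langle\Delta b,\Delta z\rangle\ge28\|\Delta\beta\|^2+200(\Delta\pi)^2+u_0\Xi^2+\gamma\,\Delta U\,\langle\ell,Q\Delta z\rangle.\tag{3.3}$$

Next, $s=\beta_*+\|Qz\|\ell_*$ and $\langle\ell,Qz\rangle=\langle\ell,\beta\rangle+\|Qz\|$. Thus
$$g-\gamma\langle\ell,Qz\rangle=2\beta_*-\gamma\langle\ell,\beta\rangle-2\pi,$$
and so
$$|\Delta g-\gamma\langle\ell,Q\Delta z\rangle|\le3\|\Delta\beta\|+2|\Delta\pi|.\tag{3.4}$$
Since $U$ is a positive part, $\Delta U(\Delta g+\Delta r-\Delta t/\mu)\ge(\Delta U)^2$. Consequently,
$$2\Delta U\,\Delta t/\mu+(\Delta U)^2\le2\Delta U(\Delta g+\Delta r)-(\Delta U)^2.\tag{3.5}$$
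Combining (3.3)–(3.5), we get
$$\begin{aligned}\frac{\|\Delta S\|^2-\|\Delta X\|^2}{\mu^2}&=-2\langle\Delta b,\Delta z\rangle+\mu^2\|\Delta b\|^2+2\Delta U\,\Delta t/\mu+(\Delta U)^2\\&\le-56\|\Delta\beta\|^2-400(\Delta\pi)^2-2u_0\Xi^2-(\Delta U)^2\\&\quad+2|\Delta U|\big(3\|\Delta\beta\|+2|\Delta\pi|+|\Delta r|\big)+\mu^2\|\Delta b\|^2\\&\le-\tfrac12\Omega^2+2\Omega|\Delta r|+\mu^2\|\Delta b\|^2.\end{aligned}$$
The last line uses
$$2|\Delta U|\big(3\|\Delta\beta\|+2|\Delta\pi|\big)\le\tfrac12(\Delta U)^2+26\big(\|\Delta\beta\|^2+(\Delta\pi)^2\big).$$

Since $r\ge0$, we have $u=(U-r)_+$, and hence $|\Delta u|\le|\Delta U|+|\Delta r|$. As $u_0\Xi\le\Omega$, it follows that $|\Delta r|\le\eta(3\Omega+|\Delta r|)$. Thus $|\Delta r|\le6\eta\Omega$. Moreover,
$$\|\Delta b\|\le(1800+200+18+16)\Omega=2034\,\Omega.$$
Since $12\eta+2034^2\mu^2<1/2$, the mapping $S$ is nonexpansive.

**Step 2.** We show that
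$$\langle SX-Y(X),\,Y(X)-X\rangle\ge0\qquad\text{whenever }s=1.\tag{3.6}$$
If $u=0$, then $Y(X)=X$. Suppose that $u>0$. Then $U=u+r$, $\pi=0$ and $\|Jz\|\le1/2$. Hence
$$\|b-64uJz\|\le1800\|\beta\|+41|u-u_0|+9r\le1809\,r/\eta.$$
The left side of (3.6) therefore equals
$$\mu^2u\big[r+64\mu^2\langle b-64uJz,Jz\rangle\big]\ge\mu^2ur\Big(1-\frac{32\cdot1809}{10^5}\Big)\ge0.$$

**Step 3.** We truncate $b$. Note that $r\le\eta(3\|Qz\|+1)$. With $\varrho=12000$, the definitions give
$$\begin{aligned}\|Qz\|\le3&\ \Longrightarrow\ \|b\|<\varrho\ \text{ and }\ 0\le U-u\le10\eta,\\ \|Qz\|\ge3&\ \Longrightarrow\ U=u=0.\end{aligned}\tag{3.7}$$

Fix $X=(z,t)\in\Pi$. By Step 1, $b(\cdot,t)$ is continuous and monotone. By Lemma 2.1, for each $k\ge0$ there is a unique $z(k)$ such that
$$z(k)+k\,b(z(k),t)=z.$$
The same lemma gives $\|z(k)-z(k')\|\le|k-k'|\,\|b(z(k),t)\|$, so $z(k)$ is continuous in $k$. Since $b(0,t)=0$, it also gives $\|z(k)\|\le\|z\|$. Hence $b(z(k),t)\to0$ as $k\to\infty$.

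If $\|b(X)\|\le\varrho$, choose $k=0$. Otherwise, choose $k>0$ with $\|b(z(k),t)\|=\varrho$. Put
$$\widetilde X=(z(k),t),\qquad \widetilde b=b(\widetilde X),\qquad \widehat SX=X+S\widetilde X-\widetilde X.$$
We always have $\|\widetilde b\|\le\varrho$, with equality if $k>0$. Therefore $\langle\Delta\widetilde b,\Delta(k\widetilde b)\rangle\ge0$. Since $X=\widetilde X+(k\widetilde b,0)$,
$$\|\Delta(\widehat SX)\|^2-\|\Delta X\|^2=\|\Delta(S\widetilde X)\|^2-\|\Delta\widetilde X\|^2-2\mu^2\langle\Delta\widetilde b,\Delta(k\widetilde b)\rangle\le0.$$
Thus $\widehat S:\Pi\to\Pi$ is nonexpansive.

By (3.7), $\widehat S$ agrees with $S$ wherever $u>0$. It also agrees with $S$ wherever $b=0$. Hence $\widehat S0=0$, $\widehat SX_0=Y(X_0)$, and (3.6) holds for $\widehat S$. If $k>0$, then (3.7) gives $U(\widetilde X)=0=u(X)$. In all cases, therefore,
$$\|\widehat SX-(z,t+\mu u)\|\le\varrho\mu^2+10\eta\mu\le12100\,\mu^2.\tag{3.8}$$

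**Step 4.** Write $\widehat S_{X_0}$ for the mapping just constructed, and define
$$T_0X=\overline{\operatorname{conv}}\,\{\widehat S_{X_0}X:\ X_0=(z_0,t_0)\in\Pi,\ \langle e,z_0\rangle=1\}.$$
Every convex combination of the mappings $\widehat S_{X_0}$ is nonexpansive and fixes $0$. Hence $T_0$ is nonexpansive and (i) holds. The point $(z,t+\mu u)$ in (3.8) does not depend on $X_0$, which proves (ii) and the compactness of the values. If $s=1$, then $Y(X)=\widehat S_XX\in T_0X$. By (3.6), every $Z\in T_0X$ satisfies $\langle Z-Y(X),Y(X)-X\rangle\ge0$. This proves (iii). □

We can now determine $N^*$. Put
$$\kappa=\sqrt{\frac{LR^2}{\varepsilon}},\qquad \chi=\max\Big\{1,\ \frac{R\min\{D,\delta\}}{\delta^2}\Big\}.$$
For $\delta\le R$, the number $\chi$ lies within a factor of two of $\min\{R/\delta,\,1+DR/\delta^2\}$.

**Theorem 3.2.** *Let $0<\varepsilon\le LR^2$, $0<\delta\le R$ and $0\le D\le\infty$. Then*
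$$10^{-9}\,\kappa\min\{\kappa,\chi\}\ \le\ N^*\ \le\ 400\,\kappa\min\{\kappa,\chi\}.$$
*The lower bound remains true on the subclass in which $K$ is a fixed half-space, $f$ is a convex quadratic, $T$ has compact values, $F(T)$ is a singleton, and $I-T$ is demiclosed at zero. The upper bound remains true if a call to $T$ returns an arbitrary point of $Tx$.*

*Proof.* Put $\sigma=R/\chi$.

**The lower bound.** We use Nesterov's chain quadratic [11] and the resisting oracle of Nemirovsky and Yudin [10]; see also [3]. The quadratic reveals one coordinate of the solution per gradient. Its value can be small only if the coordinates of the output decrease gradually toward the unrevealed ones. Theorem 3.1 supplies a mapping which rejects such outputs, but whose nearest points reveal no further coordinate of the chain.

Consider a successful algorithm with budgets $(N,M)$, where $N\ge1$. Put
$$n=2N,\qquad E=\mathbb R^n,\qquad h=\frac R{2\sqrt N},\qquad C=2\cdot10^6.$$
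Let $\mathbf 1=(1,\ldots,1)$, let $Vx=(0,x_1,\ldots,x_{n-1})$, and let $E_i$ be the subspace of vectors supported on the first $i$ coordinates. On $\Pi=E\times[0,\infty)$, consider
$$f_1(x,t)=\frac L8\|(I-V)(x-h\mathbf 1)\|^2+\frac\varepsilon\delta\,t.$$
This is a convex quadratic with $L$-Lipschitz gradient. Its minimum on $\Pi$ is $0$, attained at $(h\mathbf 1,0)$. If $x\in E_i$ and $i<n$, then $\nabla_xf_1(x,t)\in E_{i+1}$.

We next define a mapping $T_1$ on $\Pi$. If $\chi<2C$, let $T_1$ be the identity. If $\chi\ge2C$, then $D>0$ and $\sigma=\max\{\delta,\delta^2/D\}$. In this case, put
$$w=\Big\lceil\frac{4C^2N}{\chi^2}\Big\rceil\le N,\qquad \rho=h\sqrt w\ge C\sigma,\qquad \mu=\frac{4\delta}\rho\le10^{-4}.$$
Let $W=V^w$, $B=I-W$ and $J=W^*(I-W)$. Let $e$ have its last $w$ coordinates equal to $-1/\sqrt w$ and its other coordinates zero. Then $\|B\|\le2$, $\|Jz\|\le\|Bz\|$, and
$$2\langle Jz,z\rangle=\|z\|^2-\|Wz\|^2-\|Bz\|^2\ge\langle e,z\rangle^2-\|Bz\|^2.$$
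Thus Theorem 3.1 applies. Define
$$T_1(x,t)=(h\mathbf 1,0)+\rho\,T_0(z,t/\rho),\qquad z=(x-h\mathbf 1)/\rho.$$
The values of $T_1$ have diameter at most $10^5\mu^2\rho=16\cdot10^5\delta^2/\rho\le D$. If $x\in E_N$, then $\langle e,z\rangle=1$. Since $J\mathbf 1=0$, the point of $T_1(x,t)$ nearest to $(x,t)$ is then
$$\big(x-64\mu^2u\,Jx,\ \ t+(4\delta g-t)_+\big),\tag{3.9}$$
where $g$ and $u$ are evaluated at $(z,t/\rho)$. The operator $J=W^*-W^*W$ maps each $E_i$ into itself.

In both cases, $T_1$ is nonexpansive, its values have diameter at most $D$, and $T_1(h\mathbf 1,0)=\{(h\mathbf 1,0)\}$. Its nearest-point selection preserves $E_i\times[0,\infty)$ for $i\le N$.

To remove the other fixed points, we add a second chain. On $\mathbb R^{M+1}$, let
$$\Lambda\omega=\tfrac12(R,\omega_1,\ldots,\omega_M).$$
This is a $\frac12$-contraction, and its fixed point has coordinates $\omega_j^*=2^{-j}R$.

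Fix a unit vector $\mathbf n\in H$ and let $K=\{X:\langle X,\mathbf n\rangle\ge0\}$. We shall extend $\mathbf n$ to an orthonormal system by vectors $\mathbf a_1,\ldots,\mathbf a_n,\mathbf c_1,\ldots,\mathbf c_{M+1}$. For $X\in K$, write
$$x_i=\langle X,\mathbf a_i\rangle,\qquad t=\langle X,\mathbf n\rangle,\qquad \omega_j=\langle X,\mathbf c_j\rangle.$$
Identify the span $H_0$ of this system with $E\times\mathbb R\times\mathbb R^{M+1}$, and set
$$f(X)=f_1(x,t),\qquad T_2X=T_1(x,t)\times\{\Lambda\omega\}\subset H_0,\qquad p=(h\mathbf 1,0,\omega^*).$$
Then $f(p)=f^*=0$ and $\|p\|^2\le R^2/2+R^2/3<R^2$.

Run the algorithm on $(K,f,T_2)$, choosing the vectors during the run. At the $i$th first-order call choose $\mathbf a_i$, and at the $j$th nearest-point call choose $\mathbf c_j$. Each new vector is taken orthogonal to $\mathbf n$, to all vectors already chosen, and to all queries so far, including the current one. When the algorithm stops, choose the remaining vectors in the same way and orthogonal also to its output.

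By the support properties above, each answer is determined by the vectors chosen up to that call. The answers are therefore consistent with the completed system. The output satisfies $x\in E_N$, and the output and all queries are orthogonal to $\mathbf c_{M+1}$.

Since $\omega^*_{M+1}>0$, there is $\theta>0$ such that these finitely many points belong to the closed convex set
$$\Gamma=\{X\in K:\ \theta\|X-p\|\le\langle p-X,\mathbf c_{M+1}\rangle\}.$$
Define $T=T_2\circ P_\Gamma$. This changes neither the run nor the residual of the output. The mapping $T$ is nonexpansive, its values are compact and convex with diameter at most $D$, and $Tp=\{p\}$.

Suppose that $X\in TX$. Let $X'=P_\Gamma X$, and let $\omega'$ be its last block of coordinates. Then
$$\|X-p\|^2\le\|X'-p\|^2-\tfrac34\|\omega'-\omega^*\|^2\le\|X-p\|^2-\|X-X'\|^2-\tfrac34\|\omega'-\omega^*\|^2.$$
Hence $X\in\Gamma$ and $\omega=\omega^*$, which forces $X=p$. Thus $F(T)=G=\{p\}$ and $(K,f,T)\in\mathcal P(L,R,D)$.

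All values of $T$ lie in the finite dimensional space $H_0$. Hence a weakly convergent sequence whose residuals tend to zero converges in norm, and its limit is a fixed point. This proves demiclosedness.

The output is therefore an $(\varepsilon,\delta)$-solution. We distinguish the two cases.

**Case 1.** Let $\chi<2C$. Since $x_n=0$, the coordinates of $(I-V)(x-h\mathbf 1)$ sum to $-h$. By the Cauchy–Schwarz inequality,
$$\varepsilon\ge\frac{Lh^2}{8n}=\frac{LR^2}{64N^2}.$$
Hence $N\ge\kappa/8\ge\kappa\chi/(16C)$.

**Case 2.** Let $\chi\ge2C$. From $f_1(x,t)\le\varepsilon$ we get $t\le\delta$. If $\|Bz\|\le1/4$, then $g\ge2-\sqrt2>1/2$. By (3.9), the residual would be at least $4\delta g-t>\delta$, which is impossible. Hence
$$\tfrac14<\|Bz\|\le w\|(I-V)z\|.$$
It follows that
$$\varepsilon>\frac{L\rho^2}{128w^2}=\frac{LR^2}{512Nw}.$$
By the definition of $w$,
$$\kappa^2<512N+2048\,C^2N^2/\chi^2.$$
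Therefore $N\ge\min\{\kappa^2/1024,\ \kappa\chi/(64C)\}$. The two cases prove the lower bound.

**The upper bound.** Put $\tau=\delta^2/(4R)$. The algorithm proceeds in rounds of $m$ steps, and the first round starts at $0$. A round starting at $x$, where $\|x-p\|\le R$, runs (2.5) with $\bar x_0=u_0=x$.

To find $u_k$, we use half-space cuts as in the shrinking projection method [2, 15]. Begin with $C'=K$. Let $u$ minimize $\varphi_k$ on $C'$, and obtain any $v\in Tu$. If $\|u-v\|\le\tau$, put $u_k=u$. Otherwise, replace $C'$ by
$$C'\cap\{y:\|y-v\|\le\|y-u\|\}$$
and repeat.

By (2.1), $p$ always belongs to $C'$. The new set has distance at least $\tau/2$ from $u$, so by (2.3) each cut increases $\min_{C'}\varphi_k$ by at least $\tau^2/8$. By Lemma 2.2, there are at most $8\Phi_{k-1}/\tau^2$ cuts. For the accepted point, (2.3) and Lemma 2.2 give $\Phi_k\le\Phi_{k-1}$. Consequently,
$$A_k\big(f(\bar x_k)-f^*\big)+\tfrac12\|u_k-p\|^2\le\tfrac12\|x-p\|^2,\tag{3.10}$$
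and each step uses at most $1+4R^2/\tau^2$ calls to $T$.

At the end of the round, $\bar x_m=\sum_{k=1}^m(a_k/A_m)u_k$. Let $\nu$ be as in Lemma 2.3 for this combination.

- If $\nu>\sigma/8$, start the next round at $\bar x_m$. By (2.4) and (3.10), the squared distance to $p$ decreases by more than $\sigma^2/64$.
- If $\nu\le\sigma/8$, record $\bar x_m$, evaluate $f$ there, and start the next round at $u_m$. By (3.10), the squared distance decreases by at least $2A_m(f(\bar x_m)-f^*)$.

The output is a recorded point with the least value of $f$.

Every recorded point has residual at most $\delta$. Indeed, if $\sigma\le3\delta$, then $\tau+2\nu\le\delta$. If $\sigma>3\delta$, then $D\le\delta^2/\sigma$ and $D+\tau\le5\delta^2/(4\sigma)$. In this case, Lemma 2.3 bounds the squared residual by $(\frac5{16}+\frac{25}{144})\delta^2<\delta^2$.

If $\chi\le\kappa$, take $m=\lceil\kappa/\chi\rceil$ and perform $\lceil128\chi^2\rceil$ rounds. At most $64\chi^2$ rounds record nothing, so at least $64\chi^2$ points are recorded. The objective error of the output is at most $R^2/(128A_m\chi^2)\le\varepsilon$. The number of first-order calls is at most $(m+1)\lceil128\chi^2\rceil\le387\kappa\chi$.

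If $\chi>\kappa$, take $m=1$ and perform $\lceil\kappa^2\rceil$ rounds. Then $\nu=0$ in every round. The objective error is at most $R^2/(2A_1\kappa^2)=\varepsilon$, and at most $4\kappa^2$ first-order calls are made. □

**Corollary 3.3.** *Let the parameters be as in Theorem 3.2.*

*(i) Along any family of parameters with $\kappa\to\infty$ and $\delta/R\to0$, we have $N^*=O(\kappa)$ if and only if $D=O(\delta^2/R)$.*

*(ii) If $\delta\le R/\kappa$ and $D\ge\kappa\delta^2/R$, then $N^*$ is of order $\kappa^2=LR^2/\varepsilon$.*

*Proof.* In (i), $\min\{\kappa,\chi\}$ is bounded exactly when $DR/\delta^2$ is bounded. In (ii), $\chi\ge\kappa$. □

We now show that the lower bound depends on the selection rule. The following algorithm projects the previously selected point, instead of $x$, onto $Tx$. Its outer loop follows the sliding technique of [6, 7]. Its inner potential is of the type used for Halpern's iteration in [4].

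**Theorem 3.4.** *Let $(K,f,T)\in\mathcal P(L,R,\infty)$, let $N,q$ be positive integers, and put $I_k=qk(k+1)/2$. Start with $\bar x_0=u_0=x_0=v_0=b_0=\zeta_0=0$. For $k=1,\ldots,N$, define $y_k$ by (2.5). For $I_{k-1}<i\le I_k$, let*
$$\begin{cases}w_i=P_K\Big(\dfrac{qk\,\zeta_{i-1}+u_{k-1}-a_k\nabla f(y_k)}{qk+1}\Big),\\[2mm] x_i=\big((i-1)x_{i-1}+w_i\big)/i,\\[1mm] v_i=P_{Tx_i}v_{i-1},\qquad b_i=x_i-v_i,\\[1mm] \zeta_i=w_i-\tfrac12\big(ib_i-(i-1)b_{i-1}\big).\end{cases}\tag{3.11}$$
*Let $u_k$ be the mean of these $qk$ points $w_i$, and define $\bar x_k$ by (2.5). Then, after $N$ gradients and $I_N$ projections onto values of $T$,*
$$f(\bar x_N)-f^*\le\frac{4LR^2}{N(N+1)},\qquad d(\bar x_N,T\bar x_N)^2\le\frac{8R^2}{I_N}.$$
*In particular, for $\varepsilon\le LR^2$ and any $\delta>0$, an $(\varepsilon,\delta)$-solution is obtained with $\lceil2\kappa\rceil$ gradients and $O(\kappa^2+R^2/\delta^2)$ such projections.*

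*Proof.* Since $I_k$ is proportional to $A_k$, we have $\bar x_k=x_{I_k}$. Put
$$\Psi_i=\tfrac12\|\zeta_i-p\|^2+\tfrac i2\langle b_i,x_i-p\rangle-\tfrac i8\|b_i\|^2.$$
By (2.1), $\langle b_i,x_i-p\rangle\ge\frac12\|b_i\|^2$. Hence $\Psi_i\ge\frac i8\|b_i\|^2$.

Write $\Delta b=b_i-b_{i-1}$, $\Delta x=x_i-x_{i-1}$ and $d_i=ib_i-(i-1)b_{i-1}$. For $i\ge2$, the selection rule gives
$$\|v_i-v_{i-1}\|\le d_H(Tx_i,Tx_{i-1})\le\|\Delta x\|,$$
and therefore $\langle\Delta b,\Delta x\rangle\ge\frac12\|\Delta b\|^2$. Since
$$i(x_i-w_i)=(i-1)(x_{i-1}-w_i)=-i(i-1)\Delta x,$$
we have
$$i\langle b_i,x_i-p\rangle-(i-1)\langle b_{i-1},x_{i-1}-p\rangle=\langle d_i,w_i-p\rangle-i(i-1)\langle\Delta b,\Delta x\rangle.$$
Also,
$$\|d_i\|^2=i(i-1)\|\Delta b\|^2+i\|b_i\|^2-(i-1)\|b_{i-1}\|^2.$$
Expanding $\zeta_i=w_i-d_i/2$, we obtain, for all $i\ge1$,
$$\begin{aligned}\Psi_i-\Psi_{i-1}&=\tfrac12\|w_i-p\|^2-\tfrac12\|\zeta_{i-1}-p\|^2-i(i-1)\big[\tfrac12\langle\Delta b,\Delta x\rangle-\tfrac18\|\Delta b\|^2\big]\\&\le\tfrac12\|w_i-p\|^2-\tfrac12\|\zeta_{i-1}-p\|^2.\end{aligned}$$

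The point $w_i$ minimizes $\frac1{qk}\varphi_k+\frac12\|\cdot-\zeta_{i-1}\|^2$ on $K$. By (2.3) and the last inequality,
$$\frac1{qk}\Big[\varphi_k(w_i)-\varphi_k(p)+\tfrac12\|w_i-p\|^2\Big]\le\Psi_{i-1}-\Psi_i.$$
Sum over $I_{k-1}<i\le I_k$, use convexity, and apply Lemma 2.2. This gives
$$\Phi_k+\Psi_{I_k}\le\Phi_{k-1}+\Psi_{I_{k-1}}.$$
Since $\Phi_0+\Psi_0=\|p\|^2\le R^2$, both estimates follow. For the last assertion, take $N=\lceil2\kappa\rceil$ and the least $q$ with $I_N\ge8R^2/\delta^2$. □

**Remark 3.5.** The lower bound in Theorem 3.2 concerns deterministic algorithms whose number of calls to $T$ is bounded in advance. Its proof uses the constraint $K$, since $\nabla f(p)=(\varepsilon/\delta)\mathbf n$. We do not assert the same lower bound for randomized algorithms or for the subclass $K=H$. The constants have not been optimized.

## 4. The Application

We now apply these results to the algorithm (1.1). After multiplying $f$ by a constant, we may assume that $L>1$. The choice
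$$x_0=0,\qquad \theta_n=1/L,\qquad \beta_n=\tfrac12,\qquad \alpha_n=1-\lambda_n=(n+4)^{-1/2}\tag{4.1}$$
then satisfies the parameter conditions of Theorem 1.1.

**Theorem 4.1.** *Let $N\ge16$, $\varepsilon_N=2LR^2/N$ and $\delta_N=4R/\sqrt N$.*

*(i) For every triple in $\mathcal P(L,R,\infty)$ and every selection $v_n\in Tz_n$, the algorithm (1.1) with (4.1) produces an $(\varepsilon_N,\delta_N)$-solution among $z_N,\ldots,z_{2N-1}$. One can be identified with $3N$ first-order calls in total.*

*(ii) There is an absolute constant $c>0$ with the following property. If a nearest-point algorithm with budgets $(3N,M)$, for some finite $M$, outputs an $(\varepsilon,\delta_N)$-solution for every triple in $\mathcal P(L,R,\delta_N)$, then $\varepsilon\ge c\,\varepsilon_N$.*

*(iii) For every triple in $\mathcal P(L,R,\infty)$, the algorithm (3.11) finds an $(\varepsilon_N,\delta_N)$-solution with $\lceil\sqrt{2N}\rceil$ gradients and at most $2N$ projections onto values of $T$.*

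*Proof.* (i) Put
$$e_n=\tfrac2L\big(f(z_n)-f^*\big)+\tfrac14\|z_n-v_n\|^2.$$
By (2.2) and (2.3),
$$\|z_n-p\|^2\le\|x_n-p\|^2-\tfrac2L\big(f(z_n)-f^*\big).$$
Together with (2.1) and (2.4), this gives $\|y_n-p\|^2\le\|x_n-p\|^2-e_n$. The point $x_{n+1}$ is a convex combination of $x_n$, $0$ and $y_n$, in which $0$ has weight $1/(n+4)$ and $y_n$ has weight at least $1/2$. Hence
$$\|x_{n+1}-p\|^2\le\Big(1-\frac1{n+4}\Big)\|x_n-p\|^2+\frac{R^2}{n+4}-\frac{e_n}2.$$
By induction, $\|x_n-p\|\le R$. Summing over $N\le n<2N$ gives $\sum e_n\le4R^2$, so $e_n\le4R^2/N$ for some such $n$. For this index, $f(z_n)-f^*\le\varepsilon_N$ and $\|z_n-v_n\|\le\delta_N$. It remains to choose the least value of $f(z_n)$ among the indices in this range with $\|z_n-v_n\|\le\delta_N$. This takes at most $N$ further calls.

(ii) We may assume that $\varepsilon\le LR^2$. For $D=\delta=\delta_N$, we have $\chi=\sqrt N/4$. Theorem 3.2 gives
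$$3N\ge10^{-9}\kappa\min\{\kappa,\sqrt N/4\}.$$
Hence $\kappa\le12\cdot10^9\sqrt N$, which proves the assertion.

(iii) Apply Theorem 3.4 with $q=1$ and $m=\lceil\sqrt{2N}\rceil$ outer steps, and note that $N\le m(m+1)/2\le2N$. □
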